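# Balance Is Not Recovery: How Many Views Parsed Choices Need under Additive Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging option logits over balanced orderings removes an additive position bias exactly. Many selectors keep only the option chosen in each ordering. We determine how many orderings, or views, such a selector needs. Assume $k$ options, additive logits, greedy choices, and a correct top-scoring option. Assume also that a vote over all $k!$ views has a unique winner; otherwise choices cannot identify the answer. Let the bias range be less than $t+1$ times the top option's lead, where $1\le t\le k-2$. For worst-case success probability $3/4$, the optimal number of views selected in advance is between $1/4$ and $3$ times $k(k-1)\cdots(k-t)$. With adaptive views it is $\Theta(tk^2)$. Without a bias bound, the two costs are $\Theta(k!)$ and $\Theta(k^3)$. The lower bounds cover every decoder. For any eight balanced views of four options, a constructed law has perfect coverage and perfect logit-based accuracy, while every rule that reads only the choices has accuracy at most $5/6$.

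## 1 Introduction

Reordering the options of a question can change a model's answer. The same-pool audit of Anonymous (2026) therefore builds each MedMCQA pool from eight balanced orderings of four options. Its plurality control and its high-consensus gate read the eight parsed choices. Its Appendix M studies a richer public state, the option log-probabilities. If each logit is an option score plus a position bias, their balanced mean ranks the options correctly.

That appendix uses a vote over per-view maximizers as an information control. Logit averaging leads this control by .8 percentage points, with an interval that includes zero. The comparison leaves a design question open: *can any treatment of the parsed choices inherit the guarantee for logits, and how many views would it take?*

Balance alone is insufficient. Give four options the scores $(-44,-7,0,27)$ and four positions the biases $(72,36,6,0)$. Over all 24 views, the options receive $0,7,8,9$ votes, so the best one wins. Yet exchanging the two highest scores changes the choice in only two views. A balanced pool can contain the right answer and omit both of those views.

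**Contributions.** Within the additive model, we find the worst-case cost of recovering the best answer from greedy choices, on the instances where choices determine it. The bounds are tight up to absolute constants, for views selected in advance and for adaptive views (Table 1). The first upper bound uses a decoder that may abstain but never errs under the stated assumptions. The second is deterministic. The first lower bound gives an explicit information loss for eight-view pools. We also show that averaging probabilities is exact for all scores and biases only when all $k!$ views have equal weight.

Table 1: Views needed for success probability $3/4$ on every resolvable instance (Section 2). Here $\beta$ is the bias range, $\gamma$ is the best option's lead, and $1\le t\le k-2$.

| Public state | Views selected | $\beta<(t+1)\gamma$ | No bias bound |
|---|---|---|---|
| Log-probabilities | In advance | At most 2 | At most 2 |
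| Greedy choices | In advance | $\Theta\big(k(k-1)\cdots(k-t)\big)$ | $\Theta(k!)$ |
| Greedy choices | Adaptively | $\Theta(tk^2)$ | $\Theta(k^3)$ |

**Relation to prior work.** Zheng et al. (2024) study full and cyclic permutation debiasing and estimate an option-label prior. Zhang et al. (2026) state the log-space cancellation identity and note that probability averaging lacks it. Cyclic probability averaging does cancel a bias that is additive on the probability scale (Samanta et al., 2026). Khan et al. (2026) compare votes, mean probabilities and mean log-probabilities empirically. Our question concerns the best possible decoder and the best possible views. We know of no earlier bounds on this cost.

The closest algorithmic problem is sorting a sum set $X+Y$, which takes $O(k^2)$ comparisons when any two sums can be compared (Fredman, 1976). A view instead reveals the largest entry of a perfect matching. It cannot compare two options in one position, and small entries never win. Our adaptive method uses the exchange identity for sum matrices, familiar from Monge optimization (Burkard et al., 1996). It also adapts chain merging from poset sorting (Daskalakis et al., 2011). The lower bounds use distributional arguments in the manner of Yao (1977). The uniformity condition in Section 4.2 is the standard one for permutation families (Alon & Lovett, 2013).

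## 2 What Parsed Choices Can Reveal

### 2.1 Fix the model, views, and endpoint

There are $k\ge3$ options and $k$ positions. An *instance* consists of scores $s$ and biases $b$. The *entry* $(c,p)$ places option $c$ in position $p$ and has logit

$$z(c,p)=s(c)+b(p).$$

A *view* assigns all options bijectively to positions. We identify it with its $k$ entries. The entry with the largest logit *wins*, and its option is the parsed choice. The *vote table* lists the choices in all $k!$ views.

We assume that every view has a unique winner and that one option $a$ has the largest score. The endpoint marks $a$ as correct. Define its lead and the bias range by

$$\gamma=s(a)-\max_{c\ne a}s(c),\qquad \beta=\max_p b(p)-\min_p b(p).$$

If $\beta<\gamma$, every view returns $a$.

A *pattern* of size $j$ is a set of $j$ entries with distinct options and distinct positions. A uniformly random view contains it with probability $1/(k)_j$, where $(k)_j=k(k-1)\cdots(k-j+1)$. We write $\sigma+e$ for the pattern $\sigma$ with entry $e$ added. A list of views is *balanced* if all entries occur equally often.

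Log-probabilities make recovery easy. Take any view and its cyclic shift, and subtract their log-probabilities position by position. The result is the sequence of score differences around a cycle, plus a common constant. Those differences sum to zero, which determines the constant and hence $a$.

### 2.2 The limit set by all views

Call an instance *resolvable* if one option has strictly the most votes in its vote table.

**Proposition 1 (Identifiability).** *In the vote table, an option with a weakly larger score has weakly more votes. Hence $a$ is the plurality winner of a resolvable instance. An unresolvable instance has the same table as an instance with the same $\beta,\gamma$ and a different best answer.*

*Proof.* Suppose $s(d)\ge s(c)$ and $c$ wins a view. Exchanging $c$ and $d$ weakly raises the logit at the winning position and raises no other logit. So $d$ wins the exchanged view. This map is injective, which proves monotonicity.

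If $c\ne a$ has as many votes as $a$, the exchange is a bijection between their winning views. It therefore also preserves the set of views won by neither. On that set the winner is unchanged, since the other options do not move. Exchanging the scores of $a$ and $c$ thus leaves the table unchanged. □

For an integer $1\le t\le k-2$, let $\mathcal I(k,t)$ be the resolvable instances with $\beta<(t+1)\gamma$. A rule knows $k$ and $t$, may randomize, and observes only choices. Let $N_{\rm pre}(k,t)$ be the smallest number of views with which some rule returns $a$ with probability at least $3/4$ on every instance in $\mathcal I(k,t)$, when all views are selected in advance. Define $N_{\rm ad}(k,t)$ in the same way when each view may depend on earlier choices.

## 3 Two Costs for the Same Answer

### 3.1 How many views must be selected in advance?

**Theorem 2 (Views selected in advance).** *For $1\le t\le k-2$,*

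$$\tfrac14\,(k)_{t+1}\le N_{\rm pre}(k,t)\le 3\,(k)_{t+1}.$$

*More precisely:*

1. *There is a law on $\mathcal I(k,t)$, with one fixed and known bias vector, under which every rule that selects $N$ views in advance has accuracy at most*
$$\frac1{k-t}+\frac{N}{(k)_{t+1}}.\tag{1}$$
2. *One decoder returns $a$ or abstains on every instance with $\beta<(t+1)\gamma$. Given $\lceil x(k)_{t+1}\rceil$ independent uniform views, with $x\ge3$, it abstains with probability at most $4e^{-x}$ on each instance in $\mathcal I(k,t)$. It never abstains on that class if the views contain every pattern of size $t+1$.*

*Over all resolvable instances, the optimal number of views is between $k!/4$ and $k!$.*

*Proof of part 1.* Put $\eta=1/(4t+4)$ and fix distinct $\delta_1,\dots,\delta_t\in(2\eta,3\eta)$. Choose distinct options $w_1,\dots,w_t,a$ uniformly at random. Call the others ordinary. Set

$$b(j)=\begin{cases}t+1-j,&j\le t,\\ 2\eta,&j=t+1,\\ 0,&j>t+1,\end{cases}\qquad s(c)=\begin{cases}i-t-\delta_i,&c=w_i,\\ 1-3\eta,&c=a,\\ 0,&c\text{ ordinary}.\end{cases}\tag{2}$$

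Then $\beta=t<(t+1)(1-3\eta)=(t+1)\gamma$. Let the *null table* be the vote table after $s(a)$ is reset to zero. It depends only on $w_1,\dots,w_t$. We claim that the true table differs from it exactly on the views containing

$$\{(w_1,1),\dots,(w_t,t),(a,t+1)\},\tag{3}$$

and that $a$ wins those views.

The logit in position 1 always exceeds $1-3\eta$. Every entry beyond position $t$, except $(a,t+1)$, has logit at most $1-3\eta$ and cannot win.

In position $j\le t$, an ordinary option has the integer logit $I=t+1-j$, and $w_i$ has logit $1+i-j-\delta_i$. Raising $s(a)$ from zero moves $z(a,j)$ through $[I,I+1-3\eta]$. No other option in another of the first $t$ positions has a logit in this interval. So comparisons among those positions are strict and do not change.

Finally, $z(a,t+1)=1-\eta$. This is below every ordinary entry in the first $t$ positions. For $j\le t$, it is above $z(w_i,j)$ exactly when $i\le j$. Thus $(a,t+1)$ wins exactly when each position $j\le t$ holds some $w_i$ with $i\le j$. This forces (3) and proves the claim.

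The exchange argument of Proposition 1 shows that $a$ ties for the most votes in the null table. Only $a$ gains votes in the true table, so the instance is resolvable.

Now fix the rule's randomness. Its views contain (3) with probability at most $N/(k)_{t+1}$. Otherwise it returns its output on the null table. Given $w_1,\dots,w_t$, that output is fixed and $a$ is uniform on $k-t$ options. This proves (1). □

Since $k-t\ge2$, accuracy $3/4$ requires $N\ge(k)_{t+1}/4$. Taking $t=k-2$ gives $k!/4$, and Proposition 1 gives the upper bound $k!$.

**A decoder that only eliminates.** Write $e\succ f$ if $e$ won an observed view containing another entry $f$. For each option $c$, form a directed graph $G_c$ on positions. It has an arc $p\to q$ whenever $(d,p)\succ(c,q)$ for some $d$. Eliminate $c$ if either test holds:

- **Chain:** $(d,p)\succ f\succ(c,p)$ for some option $d$, position $p$ and entry $f$.
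- **Walk:** $G_c$ has a directed walk with $t+1$ arcs. Any directed cycle supplies one.

Return the surviving option if there is only one, and otherwise abstain.

The best answer always survives. A chain implies $s(d)>s(c)$. Each arc $p\to q$ of $G_a$ implies $b(p)-b(q)>\gamma$, so a walk with $t+1$ arcs would contradict $\beta<(t+1)\gamma$. Appendix B.2 bounds the chance that a rival survives. Taking $x=3$ there gives the upper bound, because $4e^{-3}<1/4$.

### 3.2 Observe a choice, then select the next view

Earlier choices can show which options to place in the favored positions. This removes the dependence of the exponent on $t$.

**Theorem 3 (Adaptive views).** *For $1\le t\le k-2$,*

$$tk^2/20\le N_{\rm ad}(k,t)\le 20\,tk^2.$$

*The upper bound holds for a deterministic rule that always returns $a$ on $\mathcal I(k,t)$. Over all resolvable instances, the same bounds hold with $t=k-2$.*

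The upper bound rests on one exchange. Call two entries *disjoint* if they share neither option nor position. Let $\pi[f]$ be the view obtained from $\pi$ by the exchange of two options that creates entry $f$. Put $\pi[f]=\pi$ if $f\in\pi$.

**Lemma 4 (Insertion).** *Suppose $e$ wins $\pi$. If $z(f)>z(e)$, then $f$ wins $\pi[f]$. The converse holds when $e$ and $f$ are disjoint.*

*Proof.* If $z(f)>z(e)$, then $f\notin\pi$. The exchange replaces two entries $f_1,f_2$ by $f$ and some $g$. Additivity gives $z(f)+z(g)=z(f_1)+z(f_2)<2z(e)$. Hence $z(g)<z(e)$, and $f$ wins. If $e$ and $f$ are disjoint, then $e$ remains in $\pi[f]$, which gives the converse. □

Once an entry has won, one further view compares it with any disjoint entry. The rule in Appendix B.3 uses these comparisons to locate the most favored positions and reconstruct the choices made there. Appendix B.4 proves the lower bound.

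**Sampled choices.** Multiplying $s$ and $b$ by a large constant preserves the vote table and $\beta/\gamma$. At any fixed temperature, it makes sampled choices agree with greedy ones with probability arbitrarily close to one. Under nucleus sampling with threshold below one, they eventually agree exactly. Both lower bounds on the number of views therefore extend to sampling. The upper bounds assume greedy choices.

## 4 What the Bounds Mean for the Same-Pool Audit

### 4.1 Balanced choices can leave information loss

Let action $i$ return the choice from view $i$, and let $Y_i$ be its correctness. Take the first view as the baseline. For a public state $W$, the multi-action information gap of Anonymous (2026, Appendix A.5) equals

$$\mathbb E\max_iY_i-\mathbb E\max_i\mathbb E[Y_i\mid W].$$

**Corollary 5 (Loss from parsing).** *Under the law in Theorem 2, every fixed balanced list of $N$ views has coverage one. The information gap is zero for the option log-probabilities. For the parsed choices alone, it is at least*

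$$1-\frac1{k-t}-\frac N{(k)_{t+1}}.$$

*For $k=4$, $t=2$ and $N=8$, this is $1/6$.*

*Proof.* Some view places $a$ in position 1, where it wins. Thus $\max_iY_i=1$. The balanced mean log-probability equals the score plus a constant, so it identifies $a$. A selector based on the choices has accuracy at most (1). □

Under this law, no gate or learned head on the parsed choices can recover the loss. More discovery labels cannot help, because the bound already covers the Bayes rule. Estimating the bias from other prompts cannot help either, because the bias is already known.

### 4.2 Why probability averaging also needs every view

The audit's arithmetic option mean retains enough information to recover the logits. Its failure in the additive model comes from the aggregation rule.

**Proposition 6 (Exact probability averaging).** *Let $\mu$ be a distribution on views. The $\mu$-average of the softmax option probabilities is uniquely maximized by $a$ on every instance if and only if $\mu$ is uniform. If $\mu$ is not uniform, let $u$ be the least size at which some pattern has weight different from $1/(k)_u$. Then failures occur with $\beta/\gamma$ arbitrarily close to $u$.*

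Appendix B.5 gives the proof. Eight views cannot show all twelve ordered pairs of four options in two given positions. So $u\le2$ for every eight-view design, whatever its weights.

## 5 Discussion and Conclusion

The balanced-logit identity does not carry over to parsed choices at the same cost. Each increase in $t$ multiplies the number of views needed in advance by another factor in $k(k-1)(k-2)\cdots$. Adaptive selection reduces this growth to linear in $t$. Keeping log-probabilities avoids it entirely.

These are worst-case results in an exact additive model. The hard instances are finely tuned, and we make no claim about how often real prompts resemble them. They do not explain the observed MedMCQA differences. Views must display every option, and the top score is assumed correct. The upper bounds count model calls and do not tolerate noisy choices. Finding the corresponding rates with bounded logits and sampling noise remains open.

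## AI Use Statement

An AI system developed the proofs and wrote this paper. No experiments were run, and the proofs have not been machine-checked.

## References

Noga Alon and Shachar Lovett. Almost k-wise vs. k-wise independent permutations, and uniformity for general group actions. *Theory of Computing*, 9, 2013.

Anonymous. Coverage is not conversion: A same-pool audit of LLM selection. Submitted to ICLR 2027, 2026.

Rainer E. Burkard, Bettina Klinz, and Rüdiger Rudolf. Perspectives of Monge properties in optimization. *Discrete Applied Mathematics*, 70(2), 1996.

Constantinos Daskalakis, Richard M. Karp, Elchanan Mossel, Samantha J. Riesenfeld, and Elad Verbin. Sorting and selection in posets. *SIAM Journal on Computing*, 40(3), 2011.

Michael L. Fredman. How good is the information theory bound in sorting? *Theoretical Computer Science*, 1(4), 1976.

Mohammed Nayeem Khan, Logesh L, and Aliyas Ahmad Misri. Bits or permutations? Spending a fixed inference budget on weight precision or on option-order averaging in small local language models. arXiv:2611.14413, 2026.

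Ankur Samanta et al. BayesBench: Evaluating LLM belief trajectories under multi-turn evidence accumulation. arXiv:2606.30850, 2026.

Andrew C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.

Jiamu Zhang et al. AnyJev technical report. arXiv:2610.00831, 2026.

Chujie Zheng, Hao Zhou, Fandong Meng, Jie Zhou, and Minlie Huang. Large language models are not robust multiple choice selectors. In *ICLR*, 2024.

**Guide to the appendix.** Appendix A checks the four-option example. Appendix B completes the proofs of Theorem 2, Theorem 3 and Proposition 6.

## A A Numerical Walkthrough

The introductory example is (2) with $k=4$ and $t=2$, multiplied by 36. The options $(w_1,w_2,c,a)$ have scores $(-44,-7,0,27)$, and the biases are $(72,36,6,0)$.

Position 1 wins in the 18 views where it does not hold $w_1$. In the other six views, position 2 wins, with one exception. The ordering $(w_1,w_2,a,c)$ has logits $(28,29,33,0)$, so $a$ wins from position 3. The totals are $(0,7,8,9)$.

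If $a$ and $c$ exchange scores, the exception moves to $(w_1,w_2,c,a)$. The other 22 choices stay the same. Under random option names, eight views miss both informative orderings with probability at least $1/3$. The two leading options are then equally likely to be correct. This gives the error bound $1/6$.

## B Proofs

### B.1 Notation for the upper bounds

A small perturbation of $s$ and $b$ preserves the vote table, the best answer and the strict bias bound. We may therefore assume that all $k^2$ logits are distinct.

For the analysis, number positions by decreasing bias. Name the options $w_1,\dots,w_k=a$ by increasing score. The rule is given neither order. Put $\sigma_j=\{(w_i,i):i\le j\}$, with $\sigma_0$ empty. Let $m$ be the largest-numbered position that wins any view.

**Lemma 7.** *For $j\le m$, option $a$ wins every view containing $\sigma_{j-1}+(a,j)$.*

*Proof.* Take a view won at position $m$. Its winning logit is at most $z(a,m)\le z(a,j)$. For each $i<j$, one of its first $i$ positions holds an option with score at least $s(w_i)$. That losing entry has logit at least $z(w_i,i)$. Hence $z(w_i,i)<z(a,j)$. Any other option placed after position $j$ has both a smaller score and a smaller bias. □

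### B.2 Completeness of the elimination decoder

Fix an instance in $\mathcal I(k,t)$ and put $\ell=\min\{m,t+1\}$. Say that a pattern is *seen* if an observed view contains it. Consider four requirements.

**(R1)** The pattern $\sigma_{j-1}+(a,j)$ is seen for every $j\le\ell$.

**(R2)** For $2\le j\le\min\{m,t\}$, every size-$j$ pattern extending $\sigma_{j-2}+(a,j-1)$ is seen.

**(R3)** If $m>t$, the pattern $\sigma_{t-1}+(a,t)+(w_t,t+1)$ is seen. In that case, for each $t+1\le r<k$, at least one of the following $k-r$ patterns is also seen:

$$\sigma_{t-1}+(w_{r'},t)+(w_r,t+1),\qquad r<r'\le k.$$

**(R4)** If $m\le t$, fix for each $m\le r<k$ a view $\pi_r$ won by $a$ such that $w_r$ does not win the view $\pi'_r$ obtained by exchanging them. Such a view exists because $a$ has more votes than $w_r$. The restrictions of $\pi_r$ and $\pi'_r$ to the first $m$ positions are both seen.

We show that these requirements eliminate every rival $c=w_r$.

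**Case 1: $r<\ell$.** By (R1) and Lemma 7, $(a,r+1)\succ(c,r)$. The pattern $\sigma_{r-1}+(a,r)+(c,r+1)$ is seen by (R2) if $r<t$, and by (R3) if $r=t$. It gives $(a,r)\succ(c,r+1)$. Thus $G_c$ has a cycle.

**Case 2: $r\ge\ell$ and $m\le t$.** The first $m$ positions determine the winner of every view. So the views in (R4) have the same winners as $\pi_r$ and $\pi'_r$. Let $a$ and $c$ occupy positions $p$ and $q$ in $\pi_r$, and let $f$ win $\pi'_r$. Both $p$ and the position of $f$ are at most $m$.

If $f=(a,q)$, we observe $(a,p)\succ(c,q)$ and $(a,q)\succ(c,p)$, which form a cycle in $G_c$. Otherwise $f$ belongs to both views, and we observe the chain $(a,p)\succ f\succ(c,p)$.

**Case 3: $r\ge\ell$ and $m>t$.** By (R1), the entry $(a,t+1)$ wins an observed view containing $\sigma_t$. In particular, $G_c$ has an arc $t+1\to q$ for some $q$.

Now take the view supplied for $r$ by (R3). There $c$ is in position $t+1$ and loses, since a better option has a better position. Let $p$ be the winning position.

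If $p<t$, the winner $f$ lies in $\sigma_t$. This gives the chain $(a,t+1)\succ f\succ(c,t+1)$.

If $p\ge t$, then $G_c$ contains $p\to t+1\to q$. For $t=1$, this is the required walk. For $t\ge2$, (R2) and Lemma 7 supply every arc $i\to p'$ with $i\le t-1$ and $p'>i$. Hence $G_c$ contains

$$1\to2\to\cdots\to t-1\to p\to t+1\to q,$$

which has $t+1$ arcs.

**Probability of the requirements.** All four hold if every pattern of size $t+1$ is seen. Suppose instead that we draw $\lceil x(k)_{t+1}\rceil$ uniform views, and put $y=e^{-x}<1/20$.

Let $j\le t$ and $h=k-j\ge2$. A given size-$j$ pattern is missed with probability at most

$$\exp\{-x(k)_{t+1}/(k)_j\}\le y^h.$$

Requirements (R1), (R2) and (R4) name at most $1+(h+1)^2+2h\le4h^2$ patterns of this size.

At size $t+1$, at most two individual patterns are required. Each is missed with probability at most $y$. The $k-r$ alternatives in (R3) are mutually exclusive in a single view, so all are missed with probability at most $y^{k-r}$.

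The total failure probability is at most

$$2y+\sum_{h\ge1}y^h+4\sum_{h\ge2}h^2y^h
=y\left[2+\frac1{1-y}+4\left(\frac{1+y}{(1-y)^3}-1\right)\right]<4y.$$

This completes Theorem 2. □

### B.3 The adaptive rule

Call an entry *live* if it wins some view. Let $e^*$ be the live entry with the smallest logit. By Lemma 4, the live entries are exactly those with logit at least $z(e^*)$.

We use the following *knockout* twice. Start with a set of entries, each with a view it has won. While two remaining entries are disjoint, compare them by Lemma 4 and discard one. Always discarding the larger preserves the minimum; always discarding the smaller preserves the maximum. This takes at most $k^2$ views. The survivors are pairwise intersecting edges of a bipartite graph. So they all share an option or all share a position, and there are at most $k$ of them.

**Step 1: find seed views.** Repeatedly query a view containing no entry that has already won, until no such view exists. Each query produces a new winning entry, so there are at most $k^2$ queries. A view won by $e^*$ contains no other live entry and stays available until $e^*$ has won. Hence $e^*$ is among the recorded winners.

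Run a knockout that preserves the minimum. Call the survivors' winning views *seeds*. There are at most $k$ seeds, and one of them, $\pi^*$, is won by $e^*$.

**Step 2: identify the favored positions.** Suppose positions $1,\dots,j$ have been identified, starting from $j=0$. For each seed, keep those positions fixed and rotate the other options cyclically through the remaining positions. This takes at most $k^2$ views.

Some rotation has a winner outside the first $j$ positions if and only if $m>j$. Indeed, if $m>j$, then $(a,j+1)$ is live by Lemma 7. Its logit is thus at least every logit in $\pi^*$. It follows that $a$ is not in the first $j$ positions of $\pi^*$. One rotation puts $a$ in position $j+1$, where it wins. The reverse implication is immediate.

If no such winner appears, go to Step 3. Otherwise take one such winner and its view. Insert, separately, every entry outside the first $j$ positions into that view, and keep the inserted entries that win. By Lemma 4, they include the largest outside entry, $(a,j+1)$. Run a knockout that preserves the maximum.

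If the survivors share an option, return it; it must be $a$. Otherwise their common position is $j+1$. Increase $j$ and repeat, moving to Step 3 once $j=t+2$. There are at most $t+2$ rounds, each using at most $3k^2$ views.

**Step 3: compare entries in those positions.** Insert each of the $kj$ entries in the identified positions into each seed. This takes at most $jk^2$ views. Since $\pi^*$ is a seed, it finds every live entry among them, together with a view that entry wins.

Index the options arbitrarily by residues modulo $k$. The $k$ diagonals $\{(c+i,i):i\le j\}$ partition these entries into groups of pairwise disjoint entries. Keep only live entries. Sorting all groups takes at most $k\binom j2\le jk^2/2$ comparisons.

Next merge each pair of sorted groups $E,F$. Process $e\in E$ in increasing order. Scan $F$ upward, starting after the last entry already found smaller than a processed member of $E$. Skip entries that intersect $e$, and stop at the first entry found larger than $e$. Each comparison either advances the starting point or ends a scan. So at most $2j$ comparisons determine the order of every disjoint pair in $E\times F$. All merges take at most $jk^2$ views.

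We now know the order of any two disjoint entries in these positions, provided at least one is live.

**Step 4: decide.** If Step 2 found that $m\le j$, or if $j=k$, all live entries are known. Each view is won by its largest live entry, so the entire vote table is known. Return its plurality winner, which is $a$.

Otherwise $j=t+2\le m$. Since $\beta<(t+1)\gamma$, some $i\le t+1$ has $b(i)-b(i+1)<\gamma$. Then $(a,i+1)$ is live and exceeds $(c,i)$ for every $c\ne a$. Conversely, an option with this property for any $i\le t+1$ beats every rival from a worse position, so it must be $a$. Step 3 lets the rule check the property.

The total number of views is at most

$$2k^2+3(t+2)k^2+\tfrac52(t+2)k^2\le20\,tk^2.$$

For $t=k-2$, only the first case of Step 4 can occur. The rule then needs no bias bound. □

### B.4 The adaptive lower bound

Put $\lambda=\lceil t/2\rceil$, $n=k-\lambda+1$ and $\eta=1/(4\lambda+1)$. Since $t\le k-2$, we have $n\ge(k+3)/2\ge3$.

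Fix $\lambda-1$ *filler* options with score $-(t+2)$. Among the other $n$ options, choose distinct $a,w$ uniformly. Set $s(a)=1$ and $s(w)=-2\eta$, and give the rest score zero. Independently choose $J$ uniformly from $\{1,\dots,\lambda\}$. For $j\le\lambda$, set

$$b(j)-b(j+1)=\begin{cases}1+\eta,&j=J,\\ 1+3\eta,&j\ne J.\end{cases}$$

Let $b(\lambda+1)=3\eta$, and give all later positions bias zero. Then $\gamma=1$ and $\beta=\lambda+(3\lambda+1)\eta<t+1$. Fillers never win.

The first non-filler in a view occupies a position $j\le\lambda$. Its bias advantage over each later position is at least $1+3\eta$, except that position $J$ leads position $J+1$ by $1+\eta$. Its score deficit to any option is at most $1$, except that $w$ trails $a$ by $1+2\eta$. So the first non-filler wins, unless it is $w$ in position $J$ and $a$ is in position $J+1$. In that exceptional case, $a$ wins.

Exceptional views exist, because $J-1$ fillers can be placed first. Without the exceptions, all non-fillers would have equal votes. Hence the instance lies in $\mathcal I(k,t)$.

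Each view is exceptional for at most one of the $\lambda n(n-1)$ equally likely triples $(a,w,J)$. Fix the randomness of an adaptive rule, and run it against the table in which the first non-filler always wins. This produces at most $N$ views and an output, all independent of the triple. The true run is identical unless one of these views is exceptional. The rule's accuracy is therefore at most

$$\frac1n+\frac{N}{\lambda n(n-1)}\le\frac13+\frac{8N}{tk^2}.$$

Accuracy $3/4$ requires $N\ge5tk^2/96\ge tk^2/20$. This completes Theorem 3. □

### B.5 Exact probability averaging

Suppose $\mu$ is uniform. Exchanging a rival $c$ with $a$ raises the logit at the position that held $c$ and raises no other. So $a$ has a strictly larger softmax probability in the exchanged view than $c$ had in the original. Summing over views proves exactness.

Now suppose $\mu$ is not uniform. Patterns of size $k-1$ determine views, so $u\le k-1$. Take a size-$u$ pattern whose weight differs from $1/(k)_u$, and remove one entry to obtain $\sigma$. By minimality, $\sigma$ has weight $1/(k)_{u-1}$. Its extensions at the vacated position therefore cannot all have equal weight. After renaming, $\sigma=\{(w_i,i):i<u\}$ and two further options $a,c$ satisfy

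$$\mu(\sigma+(c,u))>\mu(\sigma+(a,u)).\tag{4}$$

Take $0<\eta\le1/8$ and distinct $\delta_i\in(2\eta,3\eta)$. Set

$$b(j)=\max\{u+1-j,0\},\qquad s(w_i)=i-u-\delta_i,\qquad s(a)=1-3\eta,$$

and give every other option score zero. Then $\beta/\gamma=u/(1-3\eta)$.

As in (2), the logit in position 1 exceeds $1-3\eta$, so only the first $u$ positions can win. There are no ties among them. Either $a$ or $c$, placed in position $j\le u$, beats all later positions. It wins exactly when each earlier position $j'$ holds some $w_i$ with $i-j'\le u-j$.

For $j<u$, these events are disjoint unions of equally many size-$j$ patterns, so they have equal weight for $a$ and $c$. For $j=u$, the condition forces $\sigma$. By (4), $c$ has a strictly larger weighted vote share than $a$.

Finally, multiply all scores and biases by a constant tending to infinity. The averaged probabilities converge to the weighted vote shares, so $c$ eventually outranks $a$. This scaling preserves $\beta/\gamma$, which approaches $u$ as $\eta\to0$. □
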